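# The Unavoidable Margin of Poisoning in Byzantium

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient aggregation rule can be robust in one norm and still leave an attacker a margin of order $\sqrt d$ in another. Which norm matters depends on how sensitive the model is to each of its $d$ weights, and the defender rarely knows this. We determine the smallest margin that a single rule can guarantee in *all* unconditional norms at once, relative to what is achievable when the norm is known.

Consider $n\ge 4f+3$ workers, of which $f\ge1$ are Byzantine. Assume that deleting $f$ honest workers shrinks the standard deviation of each coordinate by a factor of at most $K$, for a given $K\ge100$. The optimal margin is then
$$\Theta\big(\min\{\sqrt n,\ \sqrt d,\ \sqrt K\,d^{1/4}\}\big).$$
For constant $K$ and $n\ge\sqrt d$, this is $\Theta(d^{1/4})$. The lower bound holds for every rule, whatever its running time. The upper bound is reached by *Thema*, a rule computed by semidefinite programs of polynomial size. For constant $K$ and $n\ge d$, we also show that every rule with a dimension-free Euclidean guarantee leaves a margin of $\Omega(\sqrt d)$ on some group of weights. When sensitivities are attached to $k$ neurons or layers, the results hold with $k$ in place of $d$.

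## 1. Introduction

Distributed stochastic gradient descent (SGD) relies on a master that merges the gradients of many workers. When some workers are Byzantine, the average is replaced by a robust *gradient aggregation rule* (GAR), such as Krum (Blanchard et al., 2017) or a trimmed mean (Yin et al., 2018). The guarantee of such a rule is usually stated in one norm, chosen by its designer.

El Mhamdi, Guerraoui and Rouault (2018) observed that the attacker is not bound by this choice. Against rules that compare Euclidean distances, it can move one weight by about $\sqrt d$ standard deviations. They called this freedom the *margin of poisoning*, and designed Bulyan to control each coordinate separately. They closed by asking whether the influence of individual weights on the output of a model could reveal the limits of every defense.

Robust statistics gives a good answer once the norm is fixed. Spectral methods have dimension-free Euclidean error (Diakonikolas et al., 2016; see also Lai et al., 2016), and are now used for aggregation (Allouah et al., 2023b). Ignoring computation, a dimension-free estimator exists for every given norm (Steinhardt et al., 2018). But that estimator changes with the norm. An attacker may aim at a weight, a neuron, a layer, or any weighted combination of them, and the master has to produce one vector. **How small can the margin be when the defender does not know the target?**

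We answer this question up to constant factors. We normalize the margin so that it is $O(1)$ when the norm is known. In the overview below, $n\ge4f+3$, and deleting $f$ honest workers shrinks the standard deviation of each coordinate by at most a constant factor $K\ge100$.

We first show that **the hidden vulnerability affects every rule**. If $n\ge d$ and a rule has margin $E\le d^{1/4}$ in the Euclidean norm, with $E\ge1$, then it has margin $\Omega(\sqrt d/E)$ on some group of weights. As soon as $n\ge\sqrt d$, every rule has margin $\Omega(d^{1/4})$ on some group. One Byzantine worker is enough for both statements.

We then show that **the fourth root can be reached**. Our rule, Thema, has margin $O(d^{1/4})$ in every unconditional norm at once, and in particular on all $2^d$ groups of weights. It keeps a constant margin on each single weight, which was the aim of Bulyan. For comparison, coordinate-wise estimation gives $O(\min\{\sqrt n,\sqrt d\})$, and we know of no better earlier bound that covers all these norms with one rule.

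Thema lets each coordinate suspect its own set of workers, and limits the variety of these sets by one semidefinite constraint. It never searches for the attacked group. An exchange argument shows that the optimum of one convex program is good for all groups together.

Section 2 gives the model and the main theorem. Section 3 presents the attack. Section 4 describes and analyzes Thema. Section 5 compares it with earlier rules and draws two consequences. Section 6 discusses related work and limitations.

## 2. Model

### 2.1. Distributed SGD

We study one aggregation step. The master receives $x_1,\dots,x_n\in\mathbb R^d$ and outputs $F=F(x_1,\dots,x_n)$. Throughout,
$$f\ge1,\qquad n\ge4f+3,\qquad \varepsilon=f/n,\qquad h=n-f .$$
This is the quorum that Bulyan requires.

The coordinates are partitioned into $k$ known *units*, and $x[j]\in\mathbb R^{d_j}$ is the part of $x$ in unit $j$. Units can be layers, neurons or single weights. In the last case $k=d$.

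### 2.2. Adversary

The adversary controls an unknown set $B$ of $f$ workers. It knows the rule and the honest gradients, and it submits arbitrary vectors. Let $H$ be the set of the other $h$ workers. Let $\mu$ and $\Sigma$ be the empirical mean and covariance of their gradients.

We collect the honest deviations in a matrix $Z\in\mathbb R^{n\times d}$. Its $i$-th row is $(x_i-\mu)^\top/\sqrt h$ for $i\in H$, and zero for $i\in B$. Thus $Z^\top Z=\Sigma$. We write $Z_j$ for the columns of unit $j$, and $\sigma_j=\|Z_j\|_{\rm op}$ for the largest honest standard deviation in that unit.

**Definition 1** (Regularity). *Let $K\ge1$. Unit $j$ is $K$-regular if there is a unit vector $v\in\mathbb R^{d_j}$ such that, for every $T\subset H$ with $|T|=n-2f$, the numbers $(\langle v,x_i[j]\rangle)_{i\in T}$ have standard deviation at least $\sigma_j/K$.*

For a single weight, this holds if no interval of length $3\sigma_j/K$ contains more than $n/4$ honest values. The condition concerns each unit separately, and allows arbitrary dependence between units.

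### 2.3. Sensitivity norms and the margin of a GAR

A *sensitivity norm* is a function
$$\|x\|=\varphi\big(\|x[1]\|_2,\dots,\|x[k]\|_2\big),$$
where $\varphi$ is a seminorm on $\mathbb R^k$ that is invariant under changes of signs. For $k=d$, these are exactly the unconditional seminorms, which include all weighted $\ell_p$ norms.

The Euclidean norm restricted to a group of units is one example. Another is $\sum_jt_j\|x[j]\|_2$, which bounds the change in the output of a model that is $t_j$-Lipschitz in unit $j$.

The honest spread in such a norm is
$$\sigma(\|\cdot\|)=\max_{\|z\|_2\le1}\|Z^\top z\| .$$
It is the largest honest standard deviation of a linear form bounded by $\|\cdot\|$. For the Euclidean norm it equals $\|\Sigma\|_{\rm op}^{1/2}$.

**Definition 2** (Margin). *On a given input, with honest set $H$, a GAR has margin at most $M$ in the norm $\|\cdot\|$ if*
$$\|F-\mu\|\le M\sqrt\varepsilon\;\sigma(\|\cdot\|).$$

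If the norm is known, averaging the $h$ inputs of smallest spread has margin $O(1)$, by the overlap argument of Steinhardt et al. (2018). The margin therefore measures the cost of not knowing the norm.

**Theorem 1.** *Let $f\ge1$, $n\ge4f+3$ and $K\ge100$. Consider the inputs and honest sets for which all $k$ units are $K$-regular. The best margin that one GAR can guarantee on all of them, in all sensitivity norms, is*
$$\Theta\big(\min\{\sqrt n,\ \sqrt k,\ \sqrt K\,k^{1/4}\}\big),$$
*with absolute constants. It is reached by a rule that knows only $f$, $K$ and the partition, and that solves semidefinite programs of size polynomial in $n$ and $d$.*

The lower bound is Corollary 1. The upper bound follows from Propositions 3 and 4. The theorem also shows that regularity is needed: for $K\ge\sqrt k$, the optimal margin is of order $\min\{\sqrt n,\sqrt k\}$.

## 3. Effective attack on every GAR

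### 3.1. Intuition

Arrange the weights in a matrix with $a$ rows and $b$ columns, and think of each row as a neuron. For each row, some $f$ workers report larger values on the whole row. These sets of workers are nearly uncorrelated from one row to another.

The master cannot tell whether one of these sets is attacking its row, or whether it holds rare but honest data. If the master trusts the set, it risks a bias on the $b$ weights of that row. If it distrusts all the sets, it risks discarding $a$ unrelated honest signals. The two mistakes give margins of order $\sqrt b$ and $\sqrt a$, and $ab$ can be as large as $k$.

### 3.2. Attack on a layer

We use the Kashin–Tzafriri theorem (see Tropp, 2009). It states that a matrix $W$ with unit columns has a set of at least $\|W\|_F^2/\|W\|_{\rm op}^2$ columns forming a submatrix whose operator norm is at most an absolute constant.

Let $z\in\mathbb R^n$ be nonzero and orthogonal to the all-ones vector $\mathbf 1$. The $n!$ permutations of $z$ form a tight frame of $\mathbf 1^\perp$, so the ratio above is $n-1$. Hence there are $n-1$ permutations $z_\alpha$ of $z$ with
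$$\sum_{\alpha}z_\alpha z_\alpha^\top\preceq C_0\|z\|_2^2\,I, \tag{1}$$
where $C_0$ is an absolute constant.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge100$, and let $a\le(n-1)/2$ and $b\le n-1$ be positive integers with $ab\le k$. Arrange $ab$ of the units in $a$ rows and $b$ columns. There is an input on which every output satisfies (i) or (ii), for an honest set that makes all units $K$-regular.*

*(i) The margin is at least $c_0\sqrt a$ in the Euclidean norm, and also in its restriction to some column.*

*(ii) The margin is at least $c_0K\sqrt b$ in the Euclidean norm restricted to some row.*

*Proof.* **The input.** By (1), there are sets $A_1,\dots,A_{n-1}$ of $f$ workers with
$$\sum_\alpha(\mathbf 1_{A_\alpha}-\varepsilon\mathbf 1)(\mathbf 1_{A_\alpha}-\varepsilon\mathbf 1)^\top\preceq C_0f\,I .$$
A random set of $f$ workers meets each $A_\alpha$ in $\varepsilon f\le f/4$ workers on average. So some set $A_0$ of size $f$ satisfies $|A_\alpha\setminus A_0|\ge f/2$ for at least half of the indices. We keep $a$ of these indices and number them $1,\dots,a$.

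Again by (1), there are permutations $r_\gamma$ of the vector $(1/n,2/n,\dots,1)$, indexed by $\gamma$ modulo $n-1$, whose centered versions satisfy $\sum_\gamma\bar r_\gamma\bar r_\gamma^\top\preceq C_0nI$.

Put $L=K/50\ge2$. In the first coordinate of unit $(\alpha,\beta)$, worker $i$ submits
$$L\,\mathbf 1_{A_\alpha}(i)+\sqrt\varepsilon\;r_{\alpha+\beta}(i).$$
All other coordinates are zero. The candidate honest sets are the complements $H_0,\dots,H_a$ of $A_0,\dots,A_a$. Call their means $\mu_0,\dots,\mu_a$.

**Regularity.** Over any $h$ workers, the variance of unit $(\alpha,\beta)$ is at most $2(L^2f+\varepsilon n)/h\le4\varepsilon L^2$.

A set $T$ of $n-2f$ workers has $m\ge n-3f$ members outside $A_\alpha$, and $m\ge\max\{2,\,n/4,\,|T|/2\}$. Their values are distinct multiples of $\sqrt\varepsilon/n$. So the variance over $T$ is at least
$$\frac m{|T|}\cdot\frac{\varepsilon(m^2-1)}{12n^2}\ge\frac{\varepsilon}{512}.$$
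The ratio of the two variances is at most $2048L^2\le K^2$. Units that are identically zero are also regular.

**Spreads.** A covariance is dominated by the second moment about any center. We combine this with the two frame bounds and with $(z+z')(z+z')^\top\preceq2zz^\top+2z'z'^\top$.

In the whole matrix, each $A_\alpha$ occurs $b$ times and each $r_\gamma$ at most $b$ times. In a column, each occurs at most once. In row $\alpha$, each $r_\gamma$ occurs at most once, and $\mathbf 1_{A_\alpha}$ vanishes on $H_\alpha$. With $C_1=6C_0$, the squared Euclidean spreads are therefore bounded as follows.

| Honest set | Units | Squared spread at most |
|---|---|---|
| $H_0$ | all | $C_1\varepsilon L^2b$ |
| $H_0$ | one column | $C_1\varepsilon L^2$ |
| $H_\alpha$ | row $\alpha$ | $C_1\varepsilon$ |

**The two cases.** In the first coordinate of each unit of row $\alpha$, the difference $\mu_0-\mu_\alpha$ is at least
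$$\frac{L|A_\alpha\setminus A_0|-\sqrt\varepsilon f}{h}\ge\frac{(L-1)f}{2h}\ge\frac{L\varepsilon}4 .$$
So on row $\alpha$, the output is at distance at least $L\varepsilon\sqrt b/8$ from $\mu_\alpha$ or from $\mu_0$.

If the first case occurs for some $\alpha$, the last line of the table gives (ii). Otherwise $\|F-\mu_0\|_2\ge L\varepsilon\sqrt{ab}/8$, and some column carries an error of at least $L\varepsilon\sqrt a/8$. The first two lines then give (i). □

**Corollary 1.** *Let $K\ge100$, and consider inputs and honest sets for which all units are $K$-regular.*

*(1) Every GAR has, on some such input, a margin $\Omega(\min\{\sqrt n,\sqrt k,\sqrt K k^{1/4}\})$ on some group of units.*

*(2) Let $n\ge k$ and $1\le E\le c_1\sqrt k$, where $c_1>0$ is a small absolute constant. A GAR that always has Euclidean margin at most $E$ has, on some such input, a margin $\Omega(K\sqrt k/E)$ on some group of units.*

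*Proof.* (1) Take
$$a=\max\big\{1,\ \big\lfloor\min\{(n-1)/2,\ k/2,\ K\sqrt{k/2}\}\big\rfloor\big\},\qquad b=\lceil a/K^2\rceil .$$
Either $a=b=1$, or $ab\le a^2/K^2+a\le k$. Both cases of Proposition 1 give a margin of at least $c_0\sqrt a$.

(2) We may assume $c_0\le1$. Take $a=\lceil(2E/c_0)^2\rceil$ and $b=\lfloor k/a\rfloor$. These are admissible when $c_1$ is small enough. Case (i) is excluded, so (ii) holds. □

Randomization does not help. Applying Proposition 1 to $\mathbb EF$ and using convexity gives the same bounds for the expected error.

### 3.3. Attack on Gaussian gradients

The fourth root also appears with independent workers, in any number, and with exactly Gaussian noise on the attacked neuron.

**Proposition 2.** *Let $0<\varepsilon\le1/4$ and $d=m^2$. There is a distribution $\mathcal P$ on $m\times m$ matrices with the following properties. For each row or column $S$, one can write $\mathcal P=(1-\varepsilon)\mathcal G_S+\varepsilon\mathcal B_S$, where the restriction of $\mathcal G_S$ to $S$ is a Gaussian $\mathcal N(\mu_S,I)$. For every estimator $F$ that uses any number of independent samples of $\mathcal P$, some $S$ satisfies*
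$$\mathbb E\|F[S]-\mu_S\|_2\ge\varepsilon\,d^{1/4}.$$

A master that knew $S$ could reach error $O(\varepsilon)$ from enough samples (Chen et al., 2018).

*Proof.* Choose $\delta>0$ such that $\mathcal N(\delta,1)$ and $\mathcal N(-\delta,1)$ are at total variation distance $\varepsilon$. This distance is at most $\delta\sqrt{2/\pi}$, so $\delta\ge\varepsilon$. Splitting off the common part of the two laws gives
$$\mathcal N(\delta,1)=(1-\varepsilon)P_{00}+\varepsilon P_{01},\qquad \mathcal N(-\delta,1)=(1-\varepsilon)P_{00}+\varepsilon P_{10}.$$
Set $P_{11}=P_{00}$. Draw independent Bernoulli$(\varepsilon)$ bits, $\xi_\alpha$ for each row and $\xi'_\beta$ for each column. Given these bits, draw the entries independently, entry $(\alpha,\beta)$ from $P_{\xi_\alpha\xi'_\beta}$. This defines $\mathcal P$.

Given $\xi_\alpha=0$, row $\alpha$ has law $\mathcal N(\delta\mathbf 1,I)$. Given $\xi'_\beta=0$, column $\beta$ has law $\mathcal N(-\delta\mathbf 1,I)$. Each of these events has probability $1-\varepsilon$, which gives the decompositions.

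We may assume that $Y=\mathbb EF$ exists, since otherwise some expected error is infinite. Each entry satisfies $(Y_{\alpha\beta}-\delta)^2+(Y_{\alpha\beta}+\delta)^2\ge2\delta^2$. Summing over the entries, one of the $2m$ rows and columns has $\|Y[S]-\mu_S\|_2^2\ge\delta^2m$. Convexity concludes. □

## 4. Thema

The idea behind Thema[^1] is easiest to see when all units are single weights of variance about $1$. Say that a group of weights is *explained* if some $h$ workers have covariance $O(1)$ on it. Repeatedly pick an explained group with at least $\sqrt k$ new weights, and output on these weights the mean of its workers. This stops after at most $\sqrt k$ steps. Estimate the remaining weights one by one.

Now let $S$ be any group explained by the true honest set. On its intersection with each chosen group, the two means agree up to $O(\sqrt\varepsilon)$. Fewer than $\sqrt k$ weights of $S$ remain, and each has error $O(\sqrt\varepsilon)$. The squared error on $S$ is thus $O(\varepsilon\sqrt k)$.

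This procedure searches over exponentially many groups, and does not handle weighted norms. Thema is a fractional version of it that removes both defects.

[^1]: The *themata* were the provinces of the Byzantine empire. Each was defended by its own troops.

### 4.1. The rule

Let $u=(u_1,\dots,u_n)$ be variables, where $u_i=1$ means that worker $i$ is suspected. For unit $j$, put
$$y_j(u)=\frac1h\sum_i(1-u_i)\,x_i[j].$$
Let $R_j(u)$ be the $n\times d_j$ matrix whose $i$-th row is $(1-u_i)(x_i[j]-y_j(u))^\top/\sqrt h$. Its entries have degree at most $2$ in $u$. At $u=\mathbf 1_B$, we have $y_j=\mu[j]$ and $R_j=Z_j$.

We relax the choice of $u$ as in the sum-of-squares approach to robust estimation (Hopkins & Li, 2018; Kothari et al., 2018). A *pseudo-measure* is a linear form $\mathcal L$ on polynomials in $u$ of degree at most $4$ such that
$$\mathcal L[g^2]\ge0,\qquad \mathcal L[(u_i^2-u_i)g]=0,\qquad \mathcal L\Big[\Big(\sum_iu_i-f\Big)g\Big]=0,$$
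whenever the argument has degree at most $4$. Its *mass* is $\mathcal L[1]$. We apply $\mathcal L$ to vectors and matrices entry by entry.

Pseudo-measures form a convex cone, which contains the evaluation at $\mathbf 1_B$. The first condition gives the Cauchy–Schwarz inequality $\mathcal L[g]^2\le\mathcal L[1]\,\mathcal L[g^2]$ for $\deg g\le2$.

Thema takes $f$ and $K\ge1$ as parameters, and has three steps.

**Step 1: anchors.** For each unit $j$, find a pseudo-measure $\mathcal L$ of mass $1$ that minimizes $\|\mathcal L[R_j^\top R_j]\|_{\rm op}$. Call the minimum $s_j^2$, and put $c_j=\mathcal L[y_j]$. Let $J=\{j:s_j>0\}$. For $j\notin J$, output $F[j]=c_j$.

**Step 2: packing.** For $\theta\ge1$, consider the following program. Its variables are a symmetric $n\times n$ matrix $N$ and, for each $j\in J$, a pseudo-measure $\mathcal L_j$ of mass $1-\omega_j$ with $\omega_j\in[0,1]$. It minimizes $\sum_{j\in J}\omega_j$ subject to
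$$\sum_{j\in J}s_j^{-2}\,\mathcal L_j[R_jR_j^\top]\preceq\theta I, \tag{2}$$
$$\mathcal L_j[uu^\top]\preceq N\ \text{ for all }j\in J,\qquad \operatorname{tr}N\le\theta f. \tag{3}$$
Call its value $U(\theta)$. Choose for $\theta$ the smallest power of two such that
$$\theta\ge4\qquad\text{and}\qquad K^2\,U(\theta/2)\le\theta^2. \tag{4}$$

**Step 3: output.** If $\theta>\min\{n,k\}$, output $F[j]=c_j$ for all $j$. Otherwise take an optimal solution at $\theta$. For $j\in J$, let $F[j]$ be the Euclidean projection of
$$G_j=\mathcal L_j[y_j]+\omega_jc_j$$
onto the ball of center $c_j$ and radius $6K\sqrt\varepsilon\,s_j$.

The number $\omega_j$ is the part of unit $j$ left unexplained. Constraint (2) limits the effect of the Byzantine gradients that are kept. Constraint (3) limits the effect of the honest gradients that are dropped.

**Proposition 3** (Cost of Thema). *Thema solves $k+O(\log(2Kk))$ semidefinite programs of size polynomial in $n$ and $d$. Its choice of $\theta$ satisfies $\theta\le4K\sqrt k$.*

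*Proof.* A pseudo-measure is described by a positive semidefinite moment matrix of order $O(n^2)$ with linear constraints. Its moments are bounded by its mass, so all minima are attained. The objective of Step 1 and constraints (2) and (3) are expressed by linear matrix inequalities in these moments.

The choice $\mathcal L_j=0$, $N=0$ is always feasible, so $U\le k$. Hence (4) holds for every $\theta\ge\max\{4,K\sqrt k\}$. □

As is customary, we treat these programs as solved exactly.

### 4.2. Margin reduction by Thema

We fix the input and an honest set $H$. The first lemma splits an error into the two effects mentioned above.

**Lemma 1.** *For every unit $j$, pseudo-measure $\mathcal L$ and vector $v\in\mathbb R^{d_j}$,*
$$\mathcal L\big[\langle v,y_j-\mu[j]\rangle^2\big]\le\frac6n\Big(\mathcal L\big[(\mathbf 1_B^\top R_jv)^2\big]+\mathcal L\big[(u^\top Z_jv)^2\big]\Big).$$

*Proof.* Put $e=\sum_iu_i-f$ and $t=\sum_{i\in B}u_i$. The definitions give
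$$R_j^\top\mathbf 1=\frac{e\,y_j}{\sqrt h},\qquad R_j^\top\mathbf 1_H=-Z_j^\top u-\frac{n-2f+t-e}{\sqrt h}\,(y_j-\mu[j]).$$
Subtracting,
$$R_j^\top\mathbf 1_B-Z_j^\top u=\frac{n-2f+t}{\sqrt h}\,(y_j-\mu[j])+\frac{e\,\mu[j]}{\sqrt h}.$$
Take the inner product with $v$, square, and apply $\mathcal L$. The multiples of $e$ vanish.

Let $\ell=\langle v,y_j-\mu[j]\rangle$, which has degree at most $1$. We have $\mathcal L[t^2\ell^2]\ge0$ and $\mathcal L[t\ell^2]=\sum_{i\in B}\mathcal L[u_i^2\ell^2]\ge0$. Therefore
$$\frac{(n-2f)^2}h\,\mathcal L[\ell^2]\le\mathcal L\big[(\mathbf 1_B^\top R_jv-u^\top Z_jv)^2\big].$$
We conclude with $\mathcal L[(g-g')^2]\le2\mathcal L[g^2]+2\mathcal L[g'^2]$ and $h/(n-2f)^2\le3/n$. □

**Lemma 2** (Anchors). *For every unit $j$, we have $s_j\le\sigma_j$ and*
$$\langle v,c_j-\mu[j]\rangle^2\le6\varepsilon\big(s_j^2\|v\|_2^2+\|Z_jv\|_2^2\big)\quad\text{for all }v. \tag{5}$$
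*In particular $\|c_j-\mu[j]\|_2^2\le12\varepsilon\sigma_j^2$. If the unit is $K$-regular, then $\sigma_j^2\le3K^2s_j^2$, and so*
$$\|c_j-\mu[j]\|_2\le6K\sqrt\varepsilon\,s_j. \tag{6}$$

*Proof.* Evaluation at $\mathbf 1_B$ is feasible in Step 1, so $s_j\le\sigma_j$.

Let $\mathcal L$ be the minimizer. The matrices $\mathcal L[R_jvv^\top R_j^\top]$ and $\mathcal L[uu^\top]$ are positive semidefinite. The first has trace at most $s_j^2\|v\|_2^2$, and the second has trace $f$. The two terms in Lemma 1 are thus at most $fs_j^2\|v\|_2^2$ and $f\|Z_jv\|_2^2$. Cauchy–Schwarz gives (5).

Now let $v$ be as in Definition 1. Put $\xi_i=\langle v,x_i[j]\rangle$ and $w_i=1-u_i$. The relations $w_i^2=w_i$ and $\sum_iw_i=h$ give the usual formula for a variance:
$$s_j^2\ge\mathcal L\big[\|R_jv\|_2^2\big]=\frac1{2h^2}\sum_{l,i}\mathcal L[w_iw_l]\,(\xi_i-\xi_l)^2 .$$

Fix $l$. Under $\mathcal L$, both $w_iw_l$ and $u_iw_l$ have the same value as their squares. So $0\le\mathcal L[w_iw_l]\le\mathcal L[w_l]$. These numbers sum over $i$ to $h\mathcal L[w_l]$. Their sum over $i\in H$ is therefore at least $(n-2f)\mathcal L[w_l]$.

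It follows that the inner sum over $i$ is at least $\mathcal L[w_l]$ times the sum of the $n-2f$ smallest values of $(\xi_i-\xi_l)^2$ with $i\in H$. By regularity, that last sum is at least $(n-2f)\sigma_j^2/K^2$. Summing over $l$,
$$s_j^2\ge\frac{n-2f}{2h}\cdot\frac{\sigma_j^2}{K^2}\ge\frac{\sigma_j^2}{3K^2}.\qquad\square$$

Call $q\in\mathbb R_+^k$ a *profile* if
$$\sum_jq_jZ_jZ_j^\top\preceq I .$$
This says that the weighted norm $(\sum_jq_j\|x[j]\|_2^2)^{1/2}$ has spread at most $1$. Every profile satisfies $q_js_j^2\le q_j\sigma_j^2\le1$.

The next lemma is the main step. The packing program knows neither $H$ nor $q$, yet it leaves little of any profile unexplained.

**Lemma 3** (Exchange). *Let $\theta\ge4$. Every optimal solution at $\theta$ satisfies, for every profile $q$,*
$$\sum_{j\in J}q_js_j^2\,\omega_j\le\frac{4\,U(\theta/2)}\theta .$$

*Proof.* Average the given solution, with weight $1-2/\theta$, and an optimal solution at $\theta/2$, with weight $2/\theta$. The result satisfies (2) and (3) with $\theta-1$ in place of $\theta$. Its unexplained parts $\omega'_j$ satisfy
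$$\omega'_j\ge\frac{\omega_j}2,\qquad \sum_j\omega'_j\le U(\theta)+\frac{2U(\theta/2)}\theta .$$

We spend the room thus created on the true honest set. To the $j$-th pseudo-measure, add $q_js_j^2\omega'_j$ times the evaluation at $\mathbf 1_B$. To $N$, add $\mathbf 1_B\mathbf 1_B^\top$.

Since $q_js_j^2\le1$, all masses remain at most $1$, and the inequalities $\mathcal L_j[uu^\top]\preceq N$ still hold. The trace of $N$ grows by $f$. The left side of (2) grows by $\sum_j\omega'_jq_jZ_jZ_j^\top\preceq I$.

The new solution is therefore feasible at $\theta$, and
$$U(\theta)\le\sum_j\omega'_j-\sum_jq_js_j^2\omega'_j .$$
Hence $\sum_jq_js_j^2\omega'_j\le2U(\theta/2)/\theta$. We conclude with $\omega_j\le2\omega'_j$. □

It remains to pass from profiles to all sensitivity norms. The following is a form of the little Grothendieck inequality (see Pisier, 2012). Appendix A gives its proof.

**Lemma 4.** *Let $\|\cdot\|$ be a sensitivity norm. Let $z\in\mathbb R^d$ satisfy $z[j]=0$ for every unit with $Z_j=0$ on which the norm depends. There is a profile $q$, supported on the units on which the norm depends, such that*
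$$\|z\|^2\le\frac\pi2\,\sigma(\|\cdot\|)^2\sum_jq_j\|z[j]\|_2^2 .$$

**Proposition 4.** *Let $F$ be the output of Thema, and let $H$ be any set of $n-f$ workers.*

*(1) Every $K$-regular unit satisfies $\|F[j]-\mu[j]\|_2\le12K\sqrt\varepsilon\,s_j\le12K\sqrt\varepsilon\,\sigma_j$.*

*(2) In every sensitivity norm that depends only on $K$-regular units, the margin is at most*
$$16\sqrt{\min\{n,k,\theta\}}\le32\min\{\sqrt n,\ \sqrt k,\ \sqrt K\,k^{1/4}\}.$$

*Proof.* (1) By (6) and by construction, $\mu[j]$ and $F[j]$ both lie in the ball of center $c_j$ and radius $6K\sqrt\varepsilon s_j$. In particular $F[j]=\mu[j]$ for regular units outside $J$, which include the units with $Z_j=0$.

(2) Let $q$ be a profile supported on regular units. We show that
$$\sum_jq_j\|F[j]-\mu[j]\|_2^2\le156\,\varepsilon\min\{n,k,\theta\}. \tag{7}$$

Suppose first that $\theta>\min\{n,k\}$. By Lemma 2, the left side is at most $12\varepsilon\sum_jq_j\sigma_j^2$. Each term $q_j\sigma_j^2$ is at most $1$. Their sum is also at most $\operatorname{tr}\sum_jq_jZ_jZ_j^\top\le n$. This gives (7).

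Suppose now that $\theta\le\min\{n,k\}$. Only the regular units of $J$ contribute. For these, the projection of Step 3 is onto a ball that contains $\mu[j]$, so it does not increase the error. By Cauchy–Schwarz and convexity,
$$\|F[j]-\mu[j]\|_2^2\le\|G_j-\mu[j]\|_2^2\le\mathcal L_j\big[\|y_j-\mu[j]\|_2^2\big]+\omega_j\|c_j-\mu[j]\|_2^2 .$$

For the first term, sum Lemma 1 over an orthonormal basis of each unit. Then use $q_j\le s_j^{-2}$, (2) and (3):
$$\begin{aligned}
\sum_{j\in J}q_j\,\mathcal L_j\big[\|y_j-\mu[j]\|_2^2\big]
&\le\frac6n\Big(\mathbf 1_B^\top\sum_{j\in J}s_j^{-2}\mathcal L_j[R_jR_j^\top]\,\mathbf 1_B+\operatorname{tr}\Big(N\sum_{j\in J}q_jZ_jZ_j^\top\Big)\Big)\\
&\le\frac6n(\theta f+\theta f)=12\varepsilon\theta .
\end{aligned}$$

For the second term, use (6), Lemma 3 and (4):
$$\sum_{j\in J}q_j\omega_j\|c_j-\mu[j]\|_2^2\le36K^2\varepsilon\cdot\frac{4U(\theta/2)}\theta\le144\,\varepsilon\theta .$$

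This proves (7). Lemma 4 and $78\pi<16^2$ give the first bound. Proposition 3 gives the second. □

This completes the proof of Theorem 1.

## 5. Evaluation

Our evaluation is analytical; we report no experiments.

### 5.1. Earlier rules

Take $k=d\le n$, and let $K$ be a constant. Spectral rules have Euclidean margin $O(1)$. By Corollary 1, they leave a margin $\Omega(\sqrt d)$ on some group of weights.

The coordinate-wise median, the trimmed mean and Bulyan fall into the other case. Use the input of Proposition 1 with $b=1$ and $a=\min\{d,\lfloor(n-1)/2\rfloor\}$. In each nonzero coordinate, all but $f$ values lie in $[0,\sqrt\varepsilon]$. The median and the trimmed mean lie in this interval too.

For Bulyan, the median of the $n-2f$ selected values lies in the interval, and so do at least $n-3f$ of these values. The $n-4f$ values closest to the median, which it averages, are thus at most $2\sqrt\varepsilon$.

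The mean over $H_0$ is at least $K\varepsilon/100$. If $K\ge400/\sqrt\varepsilon$, all three rules therefore err by at least $K\varepsilon/200$ in each of the $a$ coordinates. Their Euclidean margin is then $\Omega(\sqrt d)$. On the same class of inputs, Thema has margin $O(d^{1/4})$ in every unconditional norm.

### 5.2. The cost of favoring the Euclidean norm

A designer may want a Euclidean margin smaller than $k^{1/4}$. The price given by Corollary 1(2) is then the right one.

**Corollary 2.** *Let $1\le E\le\sqrt K\,k^{1/4}$. With one more semidefinite program, one obtains a rule with Euclidean margin $O(E)$ and with margin $O(K\sqrt k/E)$ in every sensitivity norm, whenever all units are $K$-regular.*

*Proof.* Apply Step 1 to the whole vector, seen as a single unit, to get $(c_*,s_*)$. Let $J_*=\{j:s_j>Es_*/(K\sqrt k)\}$. Output $c_*[j]$ for $j\in J_*$, and the output of Thema elsewhere.

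By Lemma 2 and Proposition 4(1), the squared Euclidean error is at most
$$12\varepsilon\|\Sigma\|_{\rm op}+144\varepsilon E^2s_*^2\le156\,\varepsilon E^2\|\Sigma\|_{\rm op}.$$

Let $q$ be a profile, and let $g$ be a unit vector supported on $J_*$. Put $v[j]=\sqrt{q_j}\,g[j]$. Then $\|Zv\|_2\le1$. Since $q_j\le s_j^{-2}$ on $J_*$, we also have $s_*^2\|v\|_2^2\le K^2k/E^2$. Maximizing (5) over $g$ gives
$$\sum_{j\in J_*}q_j\|c_*[j]-\mu[j]\|_2^2\le6\varepsilon\,(K^2k/E^2+1).$$
By (7), the other units contribute $O(\varepsilon K\sqrt k)$, which is $O(\varepsilon K^2k/E^2)$. Units with $Z_j=0$ lie outside $J_*$, so Lemma 4 applies and concludes. □

### 5.3. Failing workers and failing units

Proposition 4 assumes nothing about the units that the norm ignores. These units may even be corrupted at every worker. Thema adapts to their number.

**Corollary 3.** *Suppose that all but $D$ units belong to a set $S$ of $K$-regular units with $\sigma_j>0$ and*
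$$\Big\|\sum_{j\in S}\sigma_j^{-2}Z_jZ_j^\top\Big\|_{\rm op}\le\lambda,\qquad\lambda\ge1 .$$
*Without knowing $S$, $D$ or $\lambda$, Thema has margin $O(K\sqrt\lambda+\sqrt K\,D^{1/4})$ in every sensitivity norm that depends only on $S$.*

For single weights, $\lambda$ bounds the norm of the honest correlation matrix on $S$.

*Proof.* By Lemma 2, $S\subset J$ and $s_j^{-2}\le3K^2\sigma_j^{-2}$ on $S$. Take the evaluation at $\mathbf 1_B$ for $j\in S$, the zero form elsewhere, and $N=\mathbf 1_B\mathbf 1_B^\top$. This shows $U(3K^2\lambda)\le D$.

Since $U$ is nonincreasing, (4) holds for all $\theta\ge\max\{6K^2\lambda,K\sqrt D\}$. The chosen $\theta$ is at most twice this number. Apply Proposition 4. □

For constant $K$ and $\lambda$, the margin is thus constant when no unit fails, and $O(D^{1/4})$ when $D\ge1$ units fail. The exponent cannot be improved. Take $K=100$, $a=b\le(n-1)/2$ and $k=a^2$ in Proposition 1. Each row or column, with its honest set, then has $\lambda=O(1)$ and leaves out $D=a^2-a$ units. One of them suffers a margin $\Omega(\sqrt a)$.

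## 6. Concluding remarks

The margin of poisoning was found as a weakness of distance-based rules. Theorem 1 shows that part of it belongs to the aggregation problem itself. With regular coordinates and at least $\sqrt d$ workers, that part is $d^{1/4}$. With fewer workers it is $\sqrt n$, and treating each coordinate separately is already optimal for this criterion.

Several earlier works are close to ours. Baruch et al. (2019) attacked coordinate-wise defenses by small shifts on many weights. The $\sqrt d$ Euclidean loss of the coordinate-wise median is classical (Lai et al., 2016). Cambus et al. (2025) studied how coordinate-wise validity limits the approximation of the honest mean. The lower bounds of Section 3 impose no form and no validity condition on the rule.

Robustness criteria based on the trace or on the top eigenvalue of $\Sigma$ are studied by Allouah et al. (2023a; 2023b) and Gaucher et al. (2026a). Our $\min\{\sqrt n,\sqrt k\}$ bound for the anchors is the familiar passage from the first to the second. Corruption of individual entries appears in Alqallaf et al. (2009), Xie et al. (2018) and Liu et al. (2021). Hopkins and Tiegel (2026) give efficient guarantees in the Mahalanobis norm, under a moment condition in every direction, whereas our condition concerns one unit at a time. In private estimation, Gaucher et al. (2026b) show that an unknown covariance also forces a dependence on the dimension. Lemma 1 and inequality (5) adapt the standard sum-of-squares analysis. The packing program and its exchange lemma are, to our knowledge, new.

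Our results have two limitations. They concern one aggregation step, and say nothing about how errors accumulate along a non-convex trajectory. The programs of Thema have polynomial size, but they are far too large for current training systems. Can the fourth root be reached at a cost close to that of averaging? And can the master reduce it by learning, over many steps, which units the model is sensitive to?

## A. Proof of Lemma 4

Take a linear form that supports $\varphi$ at $(\|z[j]\|_2)_j$, and replace its coefficients by their absolute values. By sign invariance, this gives $t\in\mathbb R_+^k$ such that
$$\sum_jt_j\|x[j]\|_2\le\|x\|\quad\text{for all }x,$$
with equality at $x=z$. We have $t_j=0$ for the units on which the norm does not depend.

From now on, we keep only the indices with $t_j>0$ and $Z_j\ne0$. By assumption, the others contribute nothing to $\|z\|$. If no index remains, take $q=0$.

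For a positive semidefinite $n\times n$ matrix $\Gamma$ of trace $1$, put $\rho_j(\Gamma)=\operatorname{tr}(\Gamma Z_jZ_j^\top)^{1/2}$. Choose $\Gamma$ to maximize $\sum_jt_j\rho_j(\Gamma)$, and call the maximum $V$.

At the maximizer, every $\rho_j$ is positive. Otherwise, moving a fraction $\eta$ of the way towards $I/n$ would gain order $\sqrt\eta$ and lose $O(\eta)$. The first-order condition, in the direction of every rank-one matrix of trace $1$, then reads
$$\sum_j\frac{t_j}{\rho_j}Z_jZ_j^\top\preceq V\,I .$$
So $q_j=t_j/(\rho_jV)$, extended by zero, is a profile. By Cauchy–Schwarz,
$$\|z\|^2=\Big(\sum_jt_j\|z[j]\|_2\Big)^2\le\Big(\sum_jt_j\rho_j\Big)\Big(\sum_j\frac{t_j}{\rho_j}\|z[j]\|_2^2\Big)=V^2\sum_jq_j\|z[j]\|_2^2 .$$

It remains to bound $V$. Every centered Gaussian vector $X$ satisfies $\mathbb E\|X\|_2\ge\sqrt{2/\pi}\,(\mathbb E\|X\|_2^2)^{1/2}$. To see this, diagonalize its covariance and use $(\sum_i\lambda_i\gamma_i^2)^{1/2}\ge\sum_i\lambda_i|\gamma_i|$, valid for $\lambda_i\ge0$ with $\sum_i\lambda_i=1$.

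For $g\sim\mathcal N(0,\Gamma)$, we obtain
$$\sqrt{2/\pi}\;V\le\mathbb E\sum_jt_j\|Z_j^\top g\|_2\le\mathbb E\|Z^\top g\|\le\sigma(\|\cdot\|)\,\mathbb E\|g\|_2\le\sigma(\|\cdot\|).\qquad\square$$
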